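# Oblivious Network Design with Few Next Hops, and a Nearly Log-Squared Lower Bound for Universal Steiner Trees in Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each node of an $n$-node network must fix a path to a common sink without knowing which nodes will send traffic, and that each edge costs a concave function of its flow. Gupta, Hajiaghayi and Räcke showed that the paths can be made $O(\log^2 n)$-competitive. Their paths may leave a node in many directions, whereas a router normally keeps only a few next hops per destination. How good can the paths be under such a limit? Can the second logarithm be removed?

We show that it cannot, up to factors of $\log\log n$. Call the largest number of next hops per node and destination the *fan-out* of a scheme. We prove the following.

- There are graphs in which every single-sink scheme of polylogarithmic fan-out has competitive ratio $\Omega((\log n/\log\log n)^2)$ for the Steiner cost. In particular, this holds for universal Steiner trees that are spanning trees of the graph. The best published lower bound was $\Omega(\log n)$.
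- For the cost $x^p$, with any fixed $0\le p<1$, single-path schemes of polylogarithmic fan-out have worst-case ratio $\Omega((\log n/\log\log n)^{2-p})$. The exponent is exact, since fan-out $O(\log^2 n)$ suffices for ratio $O(\log^{2-p}n)$.
- There are graphs in which fan-out two gives ratio $O(\log n/\log\log n)$ for all monotone sub-additive costs, while every spanning tree has Steiner ratio $\Omega((\log n/\log\log n)^2)$.

The lower bounds do not apply to unrestricted fan-out, or to trees in the metric completion of the graph.

## 1 Introduction

An instance of oblivious network design consists of a graph $G=(V,E)$ with edge lengths $w_e$ and a collection of source-sink pairs, the *commodities*. Each commodity fixes its route in advance. Demands are then revealed, and if $\vec f(e)$ lists the amounts that the commodities send across $e$, the routing pays

$$\sum_{e\in E} w_e\,\ell(\vec f(e)), \tag{1.1}$$

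where $\ell$ is the *load function*. The standard examples of economies of scale are the power laws

$$\ell_p(\vec f)=\Big(\sum_i f_i\Big)^p,\qquad 0\le p<1, \tag{1.2}$$

with $0^0=0$. The *Steiner load* $\ell_0$ charges once for every edge that is used.

Gupta, Hajiaghayi and Räcke [9] introduced this framework. They gave a single-path scheme that is $O(\log^2 n)$-competitive for all monotone sub-additive loads. They noted the $\Omega(\log n)$ lower bound inherited from the online Steiner tree problem [10], and asked whether their ratio can be improved.

They also compared their model with the *universal* algorithms of Jia et al. [11], where all routes come from one global solution such as a tree, and described the difference as cosmetic. A spanning tree gives every node one next hop towards the sink, while a general oblivious scheme may give it any number. In this paper we treat the number of next hops as a parameter. This lets us answer the question of [9], up to $\log\log n$ factors, when that number is polylogarithmic. It also shows that oblivious paths can beat every spanning tree by a nearly logarithmic factor.

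### 1.1 Our Results.

The *fan-out* of a scheme is the largest number of neighbors to which one node forwards traffic for one sink.

**The lower bound.** Our main result holds even when there is a single sink and the load function is known in advance.

THEOREM 1.1. *Fix $p\in[0,1)$. There is a constant $c>0$ such that, for all large $n$ and every integer $1\le z\le n^c$, there is an unweighted graph with at most $n$ nodes and a sink $r$ with the following property. Every single-path scheme of fan-out at most $z$ that routes all nodes to $r$ has competitive ratio*

$$\Omega\left(\Big(\frac{\log n}{\log\log n}\Big)^{1-p}\cdot\frac{\log n}{\log (z\log n)}\right)$$

*for the load $\ell_p$, even on demands in $\{0,1\}$.*

A spanning tree $T$ of $G$ is a *$\rho$-approximate universal Steiner tree* for the root $r$ if, for every node set $S\ni r$, the subtree of $T$ connecting $S$ is at most $\rho$ times as long as an optimal Steiner tree for $S$. This is the case $p=0$, $z=1$.

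COROLLARY 1.1. *There are unweighted rooted graphs with at most $n$ nodes in which every universal Steiner tree has $\rho=\Omega((\log n/\log\log n)^2)$.*

The theorem also limits any future improvement of [9]. For fixed $0<\varepsilon<1$, an algorithm with Steiner ratio $O(\log^{2-\varepsilon}n)$ on all graphs must sometimes use fan-out $\exp(\Omega(\log^{\varepsilon}n/\log\log n))$.

The idea is easiest to see for trees. Take a $k$-regular graph of large girth, and place a *port* in the middle of each edge. A tree forwards traffic from a port in only one direction. Hence about half of the ports around an average vertex lead away from it, and the girth keeps their routes disjoint for a long time. Requesting those ports directly is not enough, because the optimum would have to pay for reaching each of them.

We therefore replace every vertex by a large, finely triangulated simplex, whose corner regions are joined to the ports. Sperner's lemma finds a single tiny cell whose corners leave through *all* the ports. The optimum serves this cell for about the price of one terminal, while the tree pays for $\Omega(k)$ long routes.

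**A matching upper bound.** The scheme of [9] comes with no bound on its fan-out. Running its analysis on internally connected clusters gives such a bound, and shows that the exponents in Theorem 1.1 are right.

THEOREM 1.2. *Every $n$-node graph with polynomially bounded integer lengths has a single-path scheme for all pairs, of fan-out $O(\log^2 n)$, that is $O(\log^2 n)$-competitive for all monotone sub-additive loads and $O(\log^{2-p}n)$-competitive for each $\ell_p$.*

Thus, when the permitted fan-out is polylogarithmic and at least a large constant times $\log^2 n$, the best worst-case ratio of single-path schemes for $\ell_p$ is $\log^{2-p}n$, up to a factor $O((\log\log n)^{2-p})$.

**Oblivious versus universal.** On our graphs, a second next hop already takes the square root of the ratio.

THEOREM 1.3. *For all large $n$ there is a rooted graph with at most $n$ nodes and integer lengths $O(\log^2 n)$ such that*

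- *every universal Steiner tree has $\rho=\Omega((\log n/\log\log n)^2)$, and*
- *some single-path scheme of fan-out two routes all nodes to the root with ratio $O(\log n/\log\log n)$ for all monotone sub-additive loads.*

#### 1.1.1 A Note on Adaptivity.

As in [9], the adversary chooses the demands after seeing the routes. This is necessary for Corollary 1.1. Every graph has a random spanning tree with expected stretch $O(\log n\log\log n)$ [2], and that tree has expected ratio $O(\log n\log\log n)$ on each fixed terminal set. So no distribution of terminal sets chosen ahead of the tree can prove our bound.

### 1.2 Related Work.

Universal Steiner trees were introduced by Jia et al. [11]. If the tree may use the edges of the metric completion, the techniques of [9] give ratio $O(\log^2 n)$. For spanning trees of a general graph, Busch et al. [5] obtained $2^{O(\sqrt{\log n})}$, and Busch et al. [4] improved this to $O(\log^7 n)$. The latter paper records $\Omega(\log n)$ as the best known lower bound.

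Bhalgat, Chakrabarty and Khanna [3] proved logarithmic lower bounds for universal Steiner trees using expanders of large girth. Goyal, Olver and Shepherd [8] proved a logarithmic gap between oblivious and dynamic routing on an expander joined to a sink by long edges. The outer layer of our construction follows these examples.

Linial and Saks [12] used Sperner's lemma on a subdivided simplex to prove lower bounds for low-diameter decompositions. Filtser [7] showed that sparse partitions can be much worse when diameters are measured inside the clusters. What is new here is the use of shared ports, which makes the loss from Sperner's lemma multiply the loss from girth.

Theorem 1.2 is an adaptation of known techniques. Its clustering is the ball-growing construction of Abraham et al. [1], and its routing and charging argument are those of [9].

### 1.3 Basic Definitions.

Graphs are connected and undirected, with positive integer lengths. A *single-path scheme* assigns to each commodity $(s_i,t_i)$ a simple path directed from $s_i$ to $t_i$. It has *fan-out at most $z$* if, for all nodes $u$ and $t$, the paths ending at $t$ leave $u$ along at most $z$ different edges. In a single-sink instance every node $x\ne r$ is a source, and $P_x$ denotes its path. Such a scheme has fan-out one exactly when its paths are those of a spanning tree.

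All load functions are monotone and sub-additive, with $\ell(0)=0$. For a demand vector $D$, let $\mathrm{OBL}(\ell,D)$ be the cost (1.1) of the scheme, and let $\mathrm{OPT}(\ell,D)$ be the least cost of any routing. The *competitive ratio* for $\ell$ is $\sup_D \mathrm{OBL}(\ell,D)/\mathrm{OPT}(\ell,D)$.

We write $D|_I$ for $D$ with the entries outside $I$ set to zero. If $f$ routes $D$, and the edge set $F$ separates the two ends of every commodity in $I$, then monotonicity and sub-additivity give

$$\ell(D|_I)\le \sum_{e\in F}\ell\big(\vec f(e)|_I\big)\le\sum_{e\in F}\ell\big(\vec f(e)\big). \tag{1.3}$$

## 2 A Lower Bound for Small Fan-Out

In this section we prove the following parametrized form of Theorem 1.1.

THEOREM 2.1. *For all integers $k\ge4$, $z\ge1$ and $1\le g\le k$, there is a single-sink instance $G(k,g,z)$ with $k^{O(k)}(kz)^{O(g)}$ nodes and lengths in $\{1,k,kg\}$ that has the following property. If $p\in[0,1)$ and $g\le (kz)^{1-p}$, then every single-path scheme of fan-out at most $z$ has competitive ratio at least $g\,k^{1-p}/28$ for $\ell_p$, on demands in $\{0,1\}$.*

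### 2.1 Definitions and Preliminaries.

We need two classical tools.

#### 2.1.1 Graphs of Large Girth.

Erdős and Sachs [6] showed that for all $d,\gamma\ge3$ there is a $d$-regular graph of girth at least $\gamma$ with $d^{O(\gamma)}$ vertices. We use a biregular version.

LEMMA 2.1. *There is a bipartite graph $B$, with sides $H$ and $U$, of girth at least $2g+8$ and with $(kz)^{O(g)}$ vertices, in which every vertex of $H$ has degree $k$ and every vertex of $U$ has degree $2z$.*

*Proof.* Take the bipartite double cover of a $2kz$-regular graph of girth at least $2g+8$. Split each vertex on one side into $2z$ vertices of degree $k$. Split each vertex on the other side into $k$ vertices of degree $2z$. A cycle in the result projects to a closed non-backtracking walk of the same length in the original graph, so the girth has not decreased. □

#### 2.1.2 The Simplex Grid.

For a positive integer $L$, let

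$$X=\{x\in\mathbb Z_{\ge0}^{k+1} : x_0+x_1+\dots+x_k=(k+1)L\}.$$

Call two distinct points of $X$ *adjacent* if they differ by at most one in every coordinate.

LEMMA 2.2. (**Sperner** [13]) *Suppose that $\lambda:X\to\{0,\dots,k\}$ satisfies $x_{\lambda(x)}>0$ for all $x$. Then there are $k+1$ pairwise adjacent points with distinct labels.*

This is Sperner's lemma for the standard triangulation with vertex set $X$. In the coordinates $y_j=x_0+\dots+x_{j-1}$, that triangulation is cut out by the hyperplanes $y_i\in\mathbb Z$ and $y_i-y_j\in\mathbb Z$. Two corners of a cell differ in these coordinates by a $0/1$ vector, up to sign, so they are adjacent in our sense. We call the points given by the lemma a *rainbow cell*.

### 2.2 The Network.

Let $L=3k^4$, and let $B$ be the graph of Lemma 2.1. The network $G(k,g,z)$ contains a sink $r$ and the vertices of $U$, which we call *shared ports*. For each $h\in H$ it also contains a *gadget*, built as follows.

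1. Take a copy $X_h$ of $X$, and join adjacent points by *grid edges* of length $1$.
2. Add a *private port* $v_0^h$, and join it to $r$ by a *sink edge* of length $kg$.
3. Let $v_1^h,\dots,v_k^h\in U$ be the neighbors of $h$ in $B$. For each $0\le i\le k$, join $v_i^h$ to every $x\in X_h$ with $x_i\ge L$ by a *spoke* of length $k$.

Every edge belongs to exactly one gadget. Every grid point has a spoke, because its coordinates have average $L$. The *center* $c_h=(L,\dots,L)$ has a spoke to each of the $k+1$ ports of $h$. Since $|X|\le((k+1)L+1)^{k+1}=k^{O(k)}$, the network has the size stated in Theorem 2.1.

### 2.3 The Hard Demands.

Fix a scheme $(P_x)$ of fan-out at most $z$. We may assume that its ratio on demands in $\{0,1\}$ is at most $kg$, since otherwise we are done.

LEMMA 2.3. *Every gadget $h$ contains $k+1$ pairwise adjacent grid points such that each port of $h$ is the first port on the path of one of them.*

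*Proof.* A point $x\in X_h$ can reach $r$ through a port, the center $c_h$, and the private port. So its distance to $r$ is at most $3k+kg\le 2k^2$. If $x$ alone has a unit demand, the scheme pays the length of $P_x$. This length is therefore at most $kg\cdot 2k^2\le 2k^4<L$.

The only edges leaving $X_h$ are its spokes. Let $v_i^h$ be the first port on $P_x$, and put $\lambda(x)=i$. The path reaches this port from a point $y$ with $y_i\ge L$, after fewer than $L$ grid edges. Each grid edge changes the $i$-th coordinate by at most one, so $x_i>0$. Now apply Lemma 2.2. □

Fix such a rainbow cell in every gadget.

Call an edge $(h,v)$ of $B$ *closed* if no path of the scheme steps from the shared port $v$ into $X_h$. A shared port meets $2z$ gadgets and has at most $z$ next hops. So at least half of the edges of $B$ are closed. If $a(h)$ counts the closed edges at $h$, then the average of $a(h)$ over $H$ is at least $k/2$.

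Let $N(h)$ be the set of gadgets at distance two from $h$ in $B$. Every gadget has exactly

$$m=k(2z-1)\ge kz$$

such neighbors, and the relation is symmetric. By averaging, some $h_0\in H$ satisfies

$$\sum_{h\in N(h_0)}a(h)\ge mk/2 .$$

*Select* the closed edges $(h,v)$ for which $h\in N(h_0)$ and $v$ is not a port of $h_0$. The last condition excludes at most one edge for each $h$. Hence at least $mk/2-m\ge mk/4$ edges are selected.

For each selected edge $(h,v)$, let $x(h,v)$ be the point of the rainbow cell of $h$ whose first port is $v$. The demand vector $D$ is one at these points and zero elsewhere.

### 2.4 Analysis of the Two Costs.

We first show that every demand forces the scheme to pay for a long route of its own.

LEMMA 2.4. $\mathrm{OBL}(\ell_p,D)\ge (mk/4)\cdot kg$.

*Proof.* Since $B$ has girth at least $2g+8$, its vertices within distance $g+3$ of $h_0$ induce a tree. Root this tree at $h_0$. For a selected edge $(h,v)$, the port $v$ has depth three and its parent is $h$. Different selected edges therefore give different ports, and the subtrees below these ports are disjoint.

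Fix a selected edge $(h,v)$, and consider the part of $P_{x(h,v)}$ from $v$ to $r$. It ends with a sink edge, so it has length at least $kg$. Let $Q_v$ be its shortest initial segment of length at least $kg$. Then $Q_v$ contains at most $g$ spokes.

Project $Q_v$ to $B$ by mapping the grid and the private port of each gadget $h'$ to $h'$, and dropping the final node if it is $r$. Only spokes produce steps in $B$, so we obtain a walk from $v$ with at most $g$ steps. This walk stays within distance $g+3$ of $h_0$.

Its first step does not go to $h$, because $(h,v)$ is closed. Hence it goes to a child of $v$. The walk never returns to $v$, because the paths of the scheme are simple. So it remains in the subtree below $v$, and every edge of $Q_v$ belongs to a gadget in that subtree.

It follows that the segments $Q_v$ are pairwise edge-disjoint. There are at least $mk/4$ of them, each has length at least $kg$, and each of their edges has load at least one. □

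LEMMA 2.5. $\mathrm{OPT}(\ell_p,D)\le 7mk^{1+p}$.

*Proof.* We route in three stages. By sub-additivity we may add their costs, and shortening walks to paths cannot increase the total.

First, each gadget $h\in N(h_0)$ has at most $k$ demands, all in its rainbow cell. Gather them at one point $y_h$ of the cell, using at most one grid edge each. This costs at most $mk$ altogether.

Second, send the gathered flow along five spokes:

$$y_h\ \to\ \text{a port of } h\ \to\ c_h\ \to\ \text{the port shared by } h \text{ and } h_0\ \to\ c_{h_0}\ \to\ v_0^{h_0}.$$

This costs at most $5k\cdot k^p$ per gadget, and $5mk^{1+p}$ altogether.

Third, send all the flow across the sink edge of $h_0$. Since $g\le(kz)^{1-p}\le m^{1-p}$, this costs at most $kg\,(mk)^p\le mk^{1+p}$. □

Dividing the two bounds gives the ratio $g\,k^{1-p}/28$, which proves Theorem 2.1.

*Proof of Theorem 1.1.* For a small constant $c_1=c_1(p)>0$, set

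$$k=\Big\lfloor \frac{c_1\log n}{\log\log n}\Big\rfloor,\qquad g=\Big\lfloor \frac{c_1\log n}{\log(z\log n)}\Big\rfloor,\qquad z'=\max\big\{z,\lceil k^{p/(1-p)}\rceil\big\}.$$

If $z\le n^{c_1/2}$ and $n$ is large, then $1\le g\le k\le(kz')^{1-p}$. A scheme of fan-out at most $z$ also has fan-out at most $z'$. So Theorem 2.1 gives the stated ratio on $G(k,g,z')$.

To make the graph unweighted, replace each edge of length $w$ by a path of $w$ unit edges. A scheme on the subdivided graph restricts to a scheme on the original nodes, with the same costs and no larger fan-out. The optimum does not increase. The logarithm of the number of nodes is $O(k\log k+g\log(kz'))$, which is at most $\log n$ when $c_1$ is small enough. □

## 3 An Upper Bound with Small Fan-Out

In this section we prove Theorem 1.2. Subdividing edges increases $n$ only polynomially, so we assume that $G$ is unweighted. Let $B_Y(v,t)$ denote the ball of radius $t$ around $v$ in the induced graph $G[Y]$. Put

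$$J=\lceil\log_2 n\rceil+1,\qquad K=\lceil 3\log_2(2n^2)\rceil,\qquad \alpha=\frac1{8K}.$$

DEFINITION 3.1. (**Partial hierarchy**) *A* partial hierarchy *has a family of disjoint clusters at each level $j=0,\dots,J$, such that*

1. *$V$ is the only cluster at level $J$;*
2. *each cluster at level $j<J$ lies in a cluster at level $j+1$, its* parent*;*
3. *each cluster $C$ at level $j$ has a* center *within distance $2^{j-1}$, in $G[C]$, of all its nodes.*

*A node $v$ is* padded *if, for every $j$, the ball $B_V(v,\alpha2^j)$ lies in a cluster at level $j$.*

In particular, the clusters at level $0$ are single nodes.

LEMMA 3.1. *For any nonnegative integer node weights $\omega$ with $\omega(V)\le 2n^2$, there is a partial hierarchy whose padded nodes have weight at least $\frac34\omega(V)$.*

*Proof.* We use a recursive procedure $\mathrm{Carve}(Y,A,j)$. Here $A$ is a set of nodes of positive weight, with the invariant that $B_V(u,\alpha2^j)\subseteq Y$ for all $u\in A$. While $A\neq\emptyset$, the procedure does the following.

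1. Choose $v\in A$ maximizing $\omega(A\cap B_Y(v,2^{j-2}))$.
2. For $0\le i\le K$, let $\rho_i=2^{j-2}(1+i/K)$ and $a_i=\omega(A\cap B_Y(v,\rho_i))$. Choose $i<K$ with $a_{i+1}/a_i\le(a_K/a_0)^{1/K}$.
3. Make $C=B_Y(v,\rho_i+\alpha2^j)$ a cluster at level $j$ with center $v$, and let $A_C=A\cap B_Y(v,\rho_i)$. If $j>0$, call $\mathrm{Carve}(C,A_C,j-1)$. If $j=0$, declare the nodes of $A_C$ *survivors*.
4. Remove $B_Y(v,\rho_{i+1})$ from $A$, and then remove $C$ from $Y$.

By the invariant, $B_V(u,\alpha2^j)=B_Y(u,\alpha2^j)$ for $u\in A$. Also $\rho_{i+1}-\rho_i=2\alpha2^j$. So this ball lies inside $C$ if $u\in A_C$, and avoids $C$ if $u$ remains in $A$. The invariant is therefore preserved, both in the loop and in the recursive call. The radius of $G[C]$ is at most $\rho_K=2^{j-1}$. Starting from $\mathrm{Carve}(V,\{u:\omega(u)>0\},J-1)$, we obtain a partial hierarchy in which all survivors are padded.

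We claim that the survivors of a call have weight at least $\omega(A)\,b^{-1/K}$, where

$$b=\max_{u\in A}\ \omega(A\cap B_Y(u,2^{j-1}))$$

and both quantities are evaluated at the start of the call. We use induction on $j$. In every iteration $a_K\le b$. By the choice of $v$, the value of $b$ for the recursive call is at most $a_0$. So the survivors in $C$ have weight at least $a_ia_0^{-1/K}$. This also holds for $j=0$, since $a_0\ge1$. Finally,

$$a_i\,a_0^{-1/K}\ \ge\ a_{i+1}\,a_K^{-1/K}\ \ge\ a_{i+1}\,b^{-1/K},$$

and the values $a_{i+1}$ from all the iterations sum to $\omega(A)$. This proves the claim. The lemma follows because $(2n^2)^{-1/K}\ge2^{-1/3}>3/4$. □

### 3.1 The Routing Algorithm.

Weight each node by the number of unassigned ordered pairs of which it is an end, and apply Lemma 3.1. At least half of these pairs have both ends padded. Assign them to this hierarchy and repeat. After $M=O(\log n)$ hierarchies, every pair is assigned.

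In each cluster $C$, fix a shortest-path tree of $G[C]$ rooted at the center. The *link* of a cluster is the path, in its parent's tree, from its own center to the parent's center. The link of a cluster at level $j$ has length at most $2^j$.

A pair $(s,t)$ is routed in its own hierarchy. It follows links upward from $s$ to the center of the lowest cluster containing both ends, and then follows links downward to $t$. We erase loops to obtain a simple path.

### 3.2 Analysis of the Scheme.

Fix a sink $t$, a hierarchy and a level. A node lies in at most one cluster of that level. Upward traffic in the tree of that cluster leaves the node along one edge. Downward traffic to $t$ uses at most one link in that tree, and so adds at most one more edge. The fan-out is therefore at most $2JM=O(\log^2 n)$.

To bound the cost, let $f$ be any routing of $D$. Fix a hierarchy, with padded nodes $S$ and assigned commodities $I$. For a cluster $C$ at level $j(C)<J$, let $I_C\subseteq I$ contain the commodities with exactly one end in $C$. These are the commodities that use the link of $C$. So the scheme routes $D|_I$ at cost at most

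$$\sum_C 2^{j(C)}\,\ell(D|_{I_C}). \tag{3.1}$$

For real $\tau\in[\alpha2^{j(C)-1},\alpha2^{j(C)})$, consider the nodes within distance $\tau$ of $S\cap C$, and let $F(C,\tau)$ be the set of edges leaving them. By padding, these nodes all lie in $C$. Hence $F(C,\tau)$ separates every commodity of $I_C$, and (1.3) gives

$$\ell(D|_{I_C})\le\sum_{e\in F(C,\tau)}\ell\big(\vec f(e)|_I\big). \tag{3.2}$$

Suppose that $e\in F(C,\tau)$, and let $u$ be its end on the inner side. Every padded node within distance $\tau$ of $u$ lies in the same cluster as $u$. Therefore $\mathrm{dist}(u,S)=\mathrm{dist}(u,S\cap C)$, and

$$\mathrm{dist}(u,S)\le\tau<\mathrm{dist}(u,S)+1 .$$

Moreover, $\tau$ determines the level, and then $u$ determines $C$. So if we integrate (3.2) over $\tau$ and sum over $C$, each edge is counted with total weight at most two. This gives

$$\sum_C\alpha2^{j(C)-1}\ell(D|_{I_C})\le2\sum_e\ell\big(\vec f(e)|_I\big),$$

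and so (3.1) is at most $32K\sum_e\ell(\vec f(e)|_I)$.

Let $I_1,\dots,I_M$ be the commodities of the different hierarchies. Summing over them,

$$\mathrm{OBL}(\ell,D)\le 32K\sum_e\sum_{q=1}^M\ell\big(\vec f(e)|_{I_q}\big).$$

The inner sum is at most $M\,\ell(\vec f(e))$ by monotonicity. For $\ell=\ell_p$ it is at most $M^{1-p}\ell_p(\vec f(e))$ by concavity, since the sets $I_q$ are disjoint. As $K$ and $M$ are $O(\log n)$, Theorem 1.2 follows. □

## 4 Further Results

### 4.1 The value of a second next hop.

The network that is hard for fan-out $z$ becomes much easier at fan-out $2z$.

LEMMA 4.1. *The instance $G(k,g,z)$ has a single-path scheme of fan-out at most $2z$ whose ratio is at most $6k+2g$ for every monotone sub-additive load.*

*Proof.* Choose the paths as follows.

- A private port uses its sink edge.
- A center $c_h$ goes to $v_0^h$ and then to $r$.
- A shared port goes to the center of one of its gadgets and follows that center's path.
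- Any other point of $X_h$ takes one of its spokes. If it reaches $v_0^h$, it continues to $r$. If it reaches a shared port, it goes to $c_h$ and follows the path of $c_h$.

Shared ports have at most $2z$ next hops, and all other sources have one.

Each path contains at most three spokes and no grid edges. The spokes therefore cost at most $3k\sum_x\ell(D|_{\{x\}})$. Applying (1.3) to the edges at each source $x$ shows that this sum is at most $2\,\mathrm{OPT}(\ell,D)$. So the spokes cost at most $6k\,\mathrm{OPT}(\ell,D)$.

Call each grid $X_h$, and each single port, a *site*. All sources in a site $Z$ use the same sink edge, so the sink edges cost at most $kg\sum_Z\ell(D|_Z)$. The edges leaving a site separate it from $r$ and have length at least $k$. Each edge leaves at most two sites. By (1.3), $k\sum_Z\ell(D|_Z)\le2\,\mathrm{OPT}(\ell,D)$. So the sink edges cost at most $2g\,\mathrm{OPT}(\ell,D)$. □

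Theorem 1.3 follows by applying Theorem 2.1 (with $p=0$) and Lemma 4.1 to $G(k,k,1)$, where $k=\Theta(\log n/\log\log n)$.

The proof charges each source separately for its trip to a private port. So it also applies to the tree in the metric completion that joins each source directly to that port. On these graphs, requiring a universal Steiner tree to be a subgraph therefore costs a factor $\Omega(\log n/\log\log n)$.

### 4.2 Several trees, and split flows.

Suppose that we fix $z$ spanning trees and let every source choose one of them in advance. The resulting scheme has fan-out at most $z$. By Theorem 1.1, a polylogarithmic number of trees does not escape the bound of Corollary 1.1.

For the Steiner load, splitting flow does not help either, provided that the fan-out counts every outgoing edge that carries positive flow. Keeping one directed path from each commodity's flow increases neither the cost nor the fan-out.

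## 5 Open problems

The best ratio for universal Steiner trees in graphs now lies between $\Omega((\log n/\log\log n)^2)$ and the $O(\log^7 n)$ of [4]. Theorem 1.2 shows that an argument which also works for polylogarithmic fan-out cannot push the lower bound beyond $\log^2 n$. Can the guarantee of that theorem be obtained with fan-out one, or with constant fan-out?

Each of our two $\log\log n$ losses has a separate source. One comes from the size of the simplex grid, and the other from the degree of the high-girth graph. We do not know whether either can be avoided.

Finally, our results do not determine the Steiner ratio for unrestricted fan-out, or the ratio for the universal traveling salesman problem. For the former, Lemma 4.1 shows that a comparable lower bound would need different graphs.
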